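# Bounded Ambiguity in Prioritized Repairing of Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

A priority relation between conflicting facts singles out the preferred repairs of an inconsistent database. Kimelfeld, Livshits and Peterfreund showed that uniqueness of the preferred repair is decidable in polynomial time, for arbitrary conflict hypergraphs, in two settings: completion optimality, and global optimality with a transitive priority. We determine how far these two results extend from one repair to at most $k$ repairs.

Under completion optimality, the problem stays polynomial for every fixed $k$. However, deciding whether a list of $k$ preferred repairs misses one is W[3]-complete with parameter $k$, and W[1]-complete when conflict sizes are bounded by a constant $r\ge3$. Unless P = NP, these repairs cannot be enumerated in polynomial total time, even for fixed denial constraints with at most three atoms.

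Under global optimality with a transitive priority, we find the tractability threshold, in data complexity, for every set of functional dependencies (FDs). Assuming P ≠ NP, the case $k=2$ is tractable exactly when the FDs of each relation are equivalent to FDs with nested left-hand sides. A fixed $k\ge3$ is tractable exactly when they are equivalent to a single FD. For one schema with three FDs, the case $k=2$ is already $\Pi_2^p$-complete.

## 1 Introduction

A *repair* of a database that violates functional dependencies (FDs) or denial constraints is a maximal consistent subset of its facts [1]. Staworko, Chomicki and Marcinkowski [16] use a *priority relation* between conflicting facts to select the better repairs. Among their notions are the *globally optimal* repairs (g-repairs) and the *completion-optimal* repairs (c-repairs).

Kimelfeld, Livshits and Peterfreund [11] studied *categoricity*, which asks whether exactly one preferred repair remains. Alongside several hardness results, they proved two general tractability results. First, categoricity of c-repairs is in polynomial time for arbitrary conflict hypergraphs. Second, if the priority is transitive, then there is a single g-repair exactly when there is a single c-repair. Transitivity thus takes categoricity of g-repairs from $\Pi_2^p$-complete down to polynomial time.

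A priority that leaves two or three repairs is nearly as useful as one that leaves a single repair, since a person can inspect the alternatives. We therefore ask whether the two results survive when "one" is replaced by "at most $k$."

For c-repairs, we prove that if a list of $k$ repairs is incomplete, then a sequence of at most $k$ facts reveals this. Hence the problem is polynomial for each fixed $k$. We then show that $k$ can be removed from the exponent if and only if W[3] = FPT. When conflict sizes are bounded by a constant $r\ge3$, the same holds with W[1] in place of W[3]. The latter reduction also shows that, unless P = NP, c-repairs cannot be enumerated in polynomial total time once conflicts may have three facts. For conflicts of two facts they can be enumerated with polynomial delay [14], and the case of larger conflicts was recorded as open in [2].

For g-repairs with a transitive priority, the answer depends on the FDs. Call a set of FDs a *chain* if its left-hand sides are nested. Assuming P ≠ NP, each fixed schema falls into one of three classes, up to equivalence of FDs.

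- With a single FD per relation, every $k$ is tractable.
- With a chain per relation, but not a single FD per relation, $k=2$ is tractable and no $k\ge3$ is.
- For every other schema, no $k\ge2$ is tractable.

In the middle class, the intractable cases are NP-complete if two FDs suffice for each chain, and $\Pi_2^p$-complete otherwise. Tractability for $k=2$ comes from a two-repair version of the transitivity theorem of [11], valid for conflict graphs with no induced path on four facts.

## 2 Preliminaries

### 2.1 Instances and Conflicts

An *instance* $I$ is a finite set of facts. A *conflict hypergraph* $\mathcal H$ has the node set $I$ and an explicit list of nonempty hyperedges. A subset of $I$ is *consistent* if it contains no hyperedge. Two facts are *neighbors* if they share a hyperedge. If every hyperedge has size two, then $\mathcal H$ is a *conflict graph*. A graph is *$P_4$-free* if it has no induced path on four nodes.

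A *schema* $\mathbf S$ consists of relation symbols and FDs over them. The conflict graph of an instance over $\mathbf S$ joins every two facts that together violate an FD.

A *chain* is a set of FDs $X_1\to Y_1,\dots,X_r\to Y_r$ with $X_1\subseteq\dots\subseteq X_r$. The *chain length* of a set of FDs is the least size of an equivalent chain, or $\infty$ if there is none. We denote by $\ell(\mathbf S)$ the largest chain length among the relations of $\mathbf S$.

### 2.2 Preferred Repairs

A *prioritizing instance* is a triple $D=(I,\mathcal H,\succ)$, where $\succ$ is an acyclic relation that holds only between neighbors. If $g\succ f$, then $g$ *dominates* $f$. We write $\succ^+$ for the transitive closure, and $\mathrm{anc}(f)=\{g\mid g\succ^+f\}$ for the set of *ancestors* of $f$. As in [11], $\succ$ is *transitive* if $g\succ^+f$ implies $g\succ f$ whenever $f$ and $g$ are neighbors.

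A consistent set $J$ *improves* a consistent set $K\ne J$ if every fact of $K\setminus J$ is dominated by a fact of $J\setminus K$. A *g-repair* is a consistent set that has no improvement. In particular, it is a repair.

An *order* is a listing of $I$ in which every fact comes after its ancestors. The *greedy algorithm* scans an order and accepts each fact that is consistent with those accepted so far. The *c-repairs* are exactly the outputs of this algorithm over all orders, and every c-repair is a g-repair [16].

**Example 2.1.** Consider $\mathit{Office}(\text{team},\text{city},\text{member})$ with the FD $\text{team}\to\text{city}$ and the facts

$$a=(\mathsf{db},\mathsf{Oslo},\mathsf{Ann}),\quad b=(\mathsf{db},\mathsf{Rome},\mathsf{Bob}),\quad w_1=(\mathsf{db},\mathsf{Lima},\mathsf{Cy}),\quad w_2=(\mathsf{db},\mathsf{Lima},\mathsf{Di}).$$

The priority given by $b\succ w_1$ and $a\succ w_2$ is transitive. The c-repairs are $\{a\}$ and $\{b\}$. Neither improves $\{w_1,w_2\}$, which is a third g-repair.

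### 2.3 Parameterized Complexity

A problem with parameter $k$ is *fixed-parameter tractable* (FPT) if it is solvable in time $F(k)$ times a polynomial, for a computable $F$. *Weighted satisfiability* asks for a satisfying assignment with exactly $k$ true variables. We use the following results of Downey and Fellows (see [8]).

- Weighted satisfiability is W[3]-complete for conjunctions of disjunctions of conjunctions of negated variables. We call these *negative 3-level formulas*.
- For each fixed $r$, weighted satisfiability of $r$-CNF formulas is in W[1].
- Clique is W[1]-complete.

## 3 Bounded Categoricity

Let x be c or g.

**Problem 3.1.** *x-categoricity$_k$* asks whether a given prioritizing instance has at most $k$ x-repairs.

A preferred repair always exists, so $k=1$ is the problem of [11]. When a schema $\mathbf S$ is fixed and the input is $(I,\succ)$, we write x-categoricity$_k\langle\mathbf S\rangle$. We also study the variant in which the repairs are supplied.

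**Problem 3.2.** *Another-c-repair* asks, given $D$ and a list of $k$ distinct c-repairs, whether $D$ has a c-repair outside the list. The parameter is $k$.

Testing whether a set is a c-repair takes polynomial time, and testing whether it is a g-repair is in coNP [16]. By guessing $k+1$ repairs, we see that c-categoricity$_k$ is in coNP and g-categoricity$_k$ is in $\Pi_2^p$, even when $k$ is given in unary.

## 4 Preliminary Insights

### 4.1 Comparing Consistent Sets

**Lemma 4.1.** *Let $K$ be the greedy output on some order, and let $J\neq K$ be consistent. The first fact of the order on which $J$ and $K$ differ belongs to $K$.*

*Proof.* Otherwise, this fact and all facts accepted before it lie in $J$, so it would have been accepted. ∎

Write $K\sqsubseteq J$ if every fact of $K\setminus J$ has an ancestor in $J\setminus K$. This is the multiset ordering of Dershowitz and Manna [6], restricted to sets.

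**Lemma 4.2.** *For every consistent $K$ there is a g-repair $J$ with $K\sqsubseteq J$.*

*Proof.* For $K\ne J$, we have $K\sqsubseteq J$ if and only if, in every order, the first difference belongs to $J$. The "only if" direction is immediate. For the "if" direction, given $f\in K\setminus J$, consider an order that begins with $\mathrm{anc}(f)$ and then $f$.

Thus $\sqsubseteq$ is an intersection of lexicographic orders, and so it is a partial order. An improvement moves strictly upward in $\sqsubseteq$. Repeatedly improving $K$ therefore ends in the required g-repair. ∎

Let $\mathrm{cov}(J)$ consist of $J$ and all facts dominated by a fact of $J$.

**Lemma 4.3.** *Suppose that $\mathcal H$ is a graph.*

1. *If $J\ne K$ are consistent and $K\subseteq\mathrm{cov}(J)$, then $J$ improves $K$.*
2. *If $\succ$ is transitive, then every fact is in $\mathrm{cov}(J)$ for some c-repair $J$.*

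*Proof.* (1) A fact that dominates a fact of $K$ conflicts with it, and so lies outside $K$.

(2) Run the greedy algorithm on an order that begins with $\mathrm{anc}(f)$ and then $f$. Either $f$ is accepted, or some accepted ancestor is its neighbor. By transitivity, that ancestor dominates $f$. ∎

### 4.2 Specific Schemas

A *fact-wise reduction* between schemas is a polynomial-time injection on facts that preserves both conflicts and non-conflicts. It maps a prioritizing instance to an isomorphic one, and so it preserves transitivity and the number of g-repairs. We use three schemas:

- $\mathbf S^0$ is $R(A,B)$ with $A\to B$ and $B\to A$.
- $\mathbf T^2$ is $R(A,B,C)$ with $\emptyset\to A$ and $B\to C$. It is called $\mathbf S^6$ in [11].
- $\mathbf T^3$ is $R(A,B,C,D,E)$ with $\emptyset\to A$, $B\to C$ and $BD\to E$.

**Lemma 4.4.** *Let $\mathbf S$ be a schema.*

1. *If $\ell(\mathbf S)<\infty$, then all conflict graphs over $\mathbf S$ are $P_4$-free.*
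2. *If $\ell(\mathbf S)=\infty$, then there is a fact-wise reduction from $\mathbf S^0$ to $\mathbf S$.*
3. *If $r\in\{2,3\}$ and $r\le\ell(\mathbf S)<\infty$, then there is one from $\mathbf T^r$ to $\mathbf S$.*

Parts 1 and 2 come from work on counting repairs [14, 15]. Appendix A proves all three.

## 5 Bounded c-Categoricity

### 5.1 Algorithm

Let $\mathcal J$ be a list of $k\ge1$ consistent sets. A *move* is a pair $(\mathcal C,g)$ of a nonempty $\mathcal C\subseteq\mathcal J$ and a fact $g$ such that:

- all members of $\mathcal C$ have the same intersection with $\mathrm{anc}(g)$; and
- some member of $\mathcal C$ omits $g$.

The *footprint* of the move is that common intersection together with $g$. The move *leads* from $\mathcal C$ to $\{J\in\mathcal C\mid g\in J\}$.

An *escape* is a sequence of moves that leads from $\mathcal J$ to the empty list and whose footprints have a consistent union. Every move shortens the list. Hence an escape has at most $k$ moves, and it is determined by their facts.

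**Example 5.1.** In Example 2.1, the list consisting of $\{a\}$ has a one-move escape through $b$. For the list $\{a\},\{b\}$, the first move must use $a$ or $b$, and the fact of any second move conflicts with it. So this list has no escape.

**Theorem 5.2.** *There is a c-repair outside $\mathcal J$ if and only if $\mathcal J$ has an escape. Given an escape, such a c-repair can be computed in polynomial time.*

*Proof.* **The "if" direction.** Let $(\mathcal C_0,g_1),\dots,(\mathcal C_{t-1},g_t)$ be an escape, with $\mathcal C_0=\mathcal J$ and $\mathcal C_t=\emptyset$. Let $W$ be the union of its footprints. The sets
$$U_i=\bigcup_{j\le i}\bigl(\mathrm{anc}(g_j)\cup\{g_j\}\bigr)$$
are nested and closed under ancestors, so some order has all of them as prefixes. Let $K$ be the greedy output on that order.

Suppose that $K\in\mathcal C_{i-1}$. Then $K\in\mathcal C_{j-1}$ for all $j\le i$, and therefore $K\cap U_i\subseteq W$. So $g_i$ and all facts accepted before it lie in the consistent set $W$. Hence $g_i$ is accepted, and $K\in\mathcal C_i$. Since $\mathcal C_t$ is empty, we conclude that $K\notin\mathcal J$.

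**The "only if" direction.** Let $K\notin\mathcal J$ be the greedy output on some order, and put $\mathcal C_0=\mathcal J$. While $\mathcal C_{i-1}\ne\emptyset$, let $g_i$ be the first fact on which some member of $\mathcal C_{i-1}$ differs from $K$. By Lemma 4.1, $g_i\in K$ and that member omits $g_i$. All members agree with $K$ on $\mathrm{anc}(g_i)$. Hence $(\mathcal C_{i-1},g_i)$ is a move with a footprint inside $K$. Let $\mathcal C_i$ be the list it leads to. The resulting sequence is an escape. ∎

**Corollary 5.3.** *For arbitrary conflict hypergraphs, c-categoricity$_k$ is solvable in time $|I|^k$ times a fixed polynomial in $k$ and the input size. When the answer is positive, all c-repairs are found within the same time.*

*Proof.* Start with one greedy repair. Search all sequences of at most $k$ facts for an escape, and add the resulting repair to the list. Repeat until there is no escape or the list has $k+1$ members. ∎

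For $k=1$, this gives a short proof of [11, Theorem 6.1].

### 5.2 Hardness

The next theorem determines the cost of the dependence on $k$.

**Theorem 5.4.**

1. *Another-c-repair is W[3]-complete.*
2. *For each fixed $r\ge3$, its restriction to hyperedges of size at most $r$ is W[1]-complete. Viewed without a parameter, this restriction is NP-complete.*

*The lower bounds hold for priorities with no sequence $f\succ g\succ h$, and hence for transitive priorities. Those of Part 2 hold for one fixed set of denial constraints, each with at most three relational atoms.*

The upper bounds encode escapes by formulas. In the lower bounds, a goal fact has $k-1$ ancestors. Accepting any one of them determines the whole repair, so each contributes just one entry to the list. To accept the goal, the greedy algorithm must first block all these ancestors without blocking the goal. Appendix B proves the theorem and the following corollary.

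**Corollary 5.5.**

1. *With parameter $k$, c-categoricity$_k$ is FPT if and only if W[3] = FPT. For hyperedges of size at most a fixed $r\ge3$, it is FPT if and only if W[1] = FPT.*
2. *Unless P = NP, c-repairs cannot be enumerated in time polynomial in the sizes of the input and the output, even for the fixed constraints of Theorem 5.4.*

## 6 Bounded g-Categoricity under Transitivity

In this section we prove the following classification.

**Theorem 6.1.** *Fix a schema $\mathbf S$ and $k\ge2$. On transitive priorities, g-categoricity$_k\langle\mathbf S\rangle$ has the following complexity.*

| Schema | $k=2$ | $k\ge3$ |
|---|---|---|
| $\ell(\mathbf S)\le1$ | polynomial | polynomial |
| $\ell(\mathbf S)=2$ | polynomial | NP-complete |
| $3\le\ell(\mathbf S)<\infty$ | polynomial | $\Pi_2^p$-complete |
| $\ell(\mathbf S)=\infty$ | coNP-hard | coNP-hard |

### 6.1 Tractable Cases

Priorities hold only between neighbors. So the number of g-repairs is the product of their numbers in the connected components.

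The first row follows by the block argument of [11]. For a single FD $X\to Y$, group the facts by their $X$-values. The repairs of a group are its classes of equal $Y$-values, and we count the classes that no other class improves.

The other tractable cases rest on a structural theorem.

**Theorem 6.2.** *Let $\mathcal H$ be a $P_4$-free graph and let $\succ$ be transitive. The following are equivalent.*

1. *There are at most two g-repairs.*
2. *There are c-repairs $J_1$ and $J_2$, possibly equal, such that every consistent set is contained in $\mathrm{cov}(J_1)$ or in $\mathrm{cov}(J_2)$.*

*Proof.* Lemma 4.3(1) shows that 2 implies 1. Assume 1. If there is only one c-repair, then Lemma 4.3(2) gives 2. Otherwise there are exactly two c-repairs $J_1$ and $J_2$, and they are the only g-repairs. Put
$$V_i=\mathrm{cov}(J_i),\qquad X=J_1\setminus J_2,\qquad Y=J_2\setminus J_1,\qquad Z=J_1\cap J_2.$$
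By Lemma 4.3(2), $I=V_1\cup V_2$. This has the following consequence.

(∗) A fact outside $V_1$ is in $Y$ or is dominated by a fact of $Y$. A fact outside $V_2$ is in $X$ or is dominated by a fact of $X$.

Let $a$ be the first fact of $X\cup Y$ in an order that produces $J_1$. Define $b$ in the same way for $J_2$. By Lemma 4.1, $a\in X$ and $b\in Y$. Neither has an ancestor in $X\cup Y$. Steps 1 and 3 below have mirror images for $V_2$ and $b$, which we use as well.

*Step 1: every $f\notin V_1$ has a neighbor in $\{a\}\cup Z$.* Take an order that begins with $\mathrm{anc}(a)$, then $a$, and then the remaining facts of $\mathrm{anc}(f)\cup\{f\}$. Its output is $J_1$ or $J_2$, so the facts accepted before $a$ lie in $Z$. Hence $a$ is accepted and the output is $J_1$.

The fact $f$ is therefore rejected because of a neighbor in $J_1$ that lies in $\{a\}\cup\mathrm{anc}(a)\cup\mathrm{anc}(f)$. This neighbor is not an ancestor of $f$, since transitivity would then put $f$ in $V_1$. So it lies in $\{a\}\cup Z$.

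*Step 2: every fact of $X$ is a neighbor of every fact of $Y$.* We have $b\notin V_1$, since $b$ has no ancestor in $X$ and no neighbor in $Z$. By Step 1, $a$ and $b$ are neighbors.

Suppose that the graph induced on $X\cup Y$ has a component that avoids $a$ and $b$. By Step 1, its $Y$-facts lie in $V_1$ and its $X$-facts lie in $V_2$. So each of its facts is dominated by another of its facts, contradicting acyclicity. The graph on $X\cup Y$ is thus connected, bipartite and $P_4$-free. Hence it is complete bipartite.

*Step 3: every $f\notin V_1$ is a neighbor of $a$.* For $f\in Y$ this is Step 2. Otherwise, (∗) gives $y\in Y$ with $y\succ f$. If $f$ is not a neighbor of $a$, then Step 1 gives a neighbor $z\in Z$, and $z,f,y,a$ is an induced path.

*Step 4: obtaining a third g-repair.* Suppose that 2 fails. Then there are non-conflicting facts $f_1\notin V_1$ and $f_2\notin V_2$. Choose them with as many of the two in $X\cup Y$ as possible. Let $U_i=J_i\cap\mathrm{anc}(f_i)$. We claim that
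$$K=\{f_1,f_2\}\cup U_1\cup U_2$$
is consistent. By transitivity, $f_i$ has no neighbor in $U_i$.

Suppose that $f_2$ has a neighbor $g\in U_1$. Then $f_2\notin J_1\cup J_2$, and (∗) gives $x\in X$ with $x\succ f_2$. No $u\in J_1$ is a neighbor of both $f_1$ and $f_2$, since $f_1,u,f_2,g$ would be an induced path. So $x$ is not a neighbor of $f_1$ and, by Step 3, $a$ is not a neighbor of $f_2$.

The choice of the pair now forces $x\in V_2$, as otherwise $x$ could replace $f_2$. So $y\succ x$ for some $y\in Y$. Since $y\succ^+f_2$ and $f_2\notin V_2$, the facts $y$ and $f_2$ are not neighbors. Then $f_2,x,y,a$ is an induced path, a contradiction. Thus $f_2$ has no neighbor in $U_1$. Symmetrically, $f_1$ has none in $U_2$.

Finally, suppose that $g\in U_1$ and $g'\in U_2$ are neighbors. Then $g\in X$ and $g'\in Y$. By Steps 2 and 3, $f_1,a,g',g$ is an induced path. This proves the claim.

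For each $i$, the fact $f_i$ lies in $K\setminus J_i$ and has no ancestor in $J_i\setminus K$. So $K\not\sqsubseteq J_1$ and $K\not\sqsubseteq J_2$. By Lemma 4.2 there is a third g-repair, contradicting 1. ∎

This gives a polynomial-time algorithm for $k=2$. Apply Corollary 5.3, and reject if there are three c-repairs. Otherwise, let $J_1$ and $J_2$ be the c-repairs, possibly equal. Accept unless there are non-conflicting facts $f_1\notin\mathrm{cov}(J_1)$ and $f_2\notin\mathrm{cov}(J_2)$. By Lemma 4.4(1), the algorithm is correct whenever $\ell(\mathbf S)<\infty$.

### 6.2 Intractable Cases

The remaining entries of Theorem 6.1 follow from Lemma 4.4, the $\Pi_2^p$ upper bound of Section 3, and the next two lemmas. Their proofs are in Appendix C.

**Lemma 6.3.** *On transitive priorities, g-categoricity$_k\langle\mathbf S\rangle$ is:*

1. *coNP-hard for $\mathbf S=\mathbf S^0$ and each $k\ge2$;*
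2. *NP-hard for $\mathbf S=\mathbf T^2$ and each $k\ge3$;*
3. *$\Pi_2^p$-hard for $\mathbf S=\mathbf T^3$ and each $k\ge3$.*

**Lemma 6.4.** *If $\ell(\mathbf S)\le2$ and $k$ is fixed, then g-categoricity$_k\langle\mathbf S\rangle$ is in NP on transitive priorities.*

Outside chains, the complexity can rise from polynomial time to $\Pi_2^p$-completeness between $k=1$ and $k=2$. The following is also proved in Appendix C.

**Theorem 6.5.** *Let $\mathbf S$ be $R(A,B,C,D,E)$ with $\emptyset\to A$, $B\to C$ and $D\to E$. Then g-categoricity$_2\langle\mathbf S\rangle$ is $\Pi_2^p$-complete, even on transitive priorities with exactly two c-repairs. Such instances can have $2^{\Omega(|I|)}$ g-repairs.*

## 7 Related Work

Livshits and Kimelfeld [14] studied counting and enumeration of preferred repairs; see also [12]. Their polynomial-delay algorithm for c-repairs of conflict graphs makes another-c-repair polynomial for $r=2$. So the bound $r\ge3$ in Theorem 5.4 is the least possible, unless P = NP.

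Without priorities, repairs can be enumerated in incremental polynomial time when conflicts have bounded size [5], and in quasi-polynomial total time in general [9]. The hardness in Corollary 5.5(2) is thus caused by the priority.

The closest later work is by Bienvenu and Bourgaux [2]. For DL-Lite knowledge bases with transitive priorities, they show that it is coNP-hard to decide whether a given collection is the set of all g-repairs. That statement does not fix the size of the collection, and it does not concern FD schemas. They also note that enumeration of c-repairs with non-binary conflicts is open. Corollary 5.5 settles this for conflict hypergraphs and denial constraints, assuming P ≠ NP. It makes no claim about particular description logics.

Few natural W[3]-complete problems are known. Two of them are detection of inclusion dependencies [4] and extension to a minimal hitting set [3]. Our reduction uses the view of W[3] taken in [3], where one selects sets whose union contains no forbidden set.

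## 8 Concluding Remarks

Under transitivity, the completion and global semantics agree on whether the repair is unique. Their complexities separate as soon as two repairs are allowed. The completion semantics stays polynomial for every fixed bound, while the global semantics can become $\Pi_2^p$-complete.

Theorem 6.1 identifies all tractable cases for FDs, assuming P ≠ NP, but it does not give the exact class of every schema in its last row. That row contains the $\Pi_2^p$-complete case of Theorem 6.5. It also contains coNP-complete cases, since g-repair checking is polynomial for two keys [7]. A full classification of this row remains open.

## Appendix A: Proofs for Section 4

### Proof of Lemma 4.4

It suffices to consider one relation, with FD set $\Delta$. Call an attribute set $X$ *closed* if it equals its closure $X^+$ under $\Delta$. Two facts conflict exactly when the set of attributes on which they agree is not closed.

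**Part 1.** Let $\Delta$ be a chain, and suppose that four facts induce a path. The path is connected and every left-hand side contains $X_1$, so the four facts agree on $X_1$. The complement of the path is connected too, so they agree on $Y_1$. The first FD thus causes none of their conflicts and can be removed. Repeating this removes every FD, a contradiction.

**A procedure.** Put $C_0=\emptyset$. At step $i\geq1$, consider the minimal non-closed supersets of $C_{i-1}$. If there is exactly one, call it $X_i$, put $C_i=X_i^+$, and continue. Otherwise, stop.

If the procedure stops because there is no such superset, then $\Delta$ is equivalent to the chain of the FDs $X_i\to C_i$. Indeed, $\Delta$ implies this chain. Conversely, suppose that a non-closed set is closed under the chain. By induction it contains every $X_i$ and $C_i$, contradicting the stopping condition.

**Part 2.** Here the procedure must stop with two minimal sets $X\ne Y$. By minimality, $X\cap Y$ is closed. Map $R(a,b)$ to the fact that has a constant on $X\cap Y$, the value $a$ on $X\setminus Y$, the value $b$ on $Y\setminus X$, and $\langle a,b\rangle$ elsewhere. The images of two distinct facts agree exactly on $X$, $Y$ or $X\cap Y$, according as the facts share $a$, share $b$, or share neither. So this is a fact-wise reduction.

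**Part 3.** Over $\mathbf S^0$, the facts $R(1,1),R(1,2),R(2,2),R(2,3)$ induce a path. By Part 1 and the reduction just given, the procedure cannot stop with two minimal sets. It therefore yields an equivalent chain of at least $r$ FDs.

Let $Z_1\subsetneq\dots\subsetneq Z_{2r}$ be the sets $X_1,C_1,\dots,X_{r-1},C_{r-1},X_r$, followed by the set of all attributes. Map $R(a_1,\dots,a_{2r-1})$ to the fact with a constant on $Z_1$ and the value $\langle a_1,\dots,a_j\rangle$ on $Z_{j+1}\setminus Z_j$. If two facts first differ at position $j$, then their images agree exactly on $Z_j$. The images thus conflict exactly when $j$ is odd, which is the condition for a conflict in $\mathbf T^r$. ∎

## Appendix B: Proofs for Section 5

### B.1 Upper Bounds of Theorem 5.4

Add an idle move, with an empty footprint, from the empty list to itself. Introduce a variable $v_{i,\mu}$ for each $i\in\{1,\dots,k\}$ and each move $\mu$. For $i=1$ keep only moves that start at $\mathcal J$, and for $i=k$ keep only moves that lead to the empty list. There are at most $k(2^k|I|+1)$ variables. Take the conjunction of the following formulas:

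- $\neg v_{i,\mu}\vee\neg v_{i,\mu'}$, for $\mu\ne\mu'$;
- $\neg v_{i,\mu}\vee\neg v_{i+1,\mu'}$, whenever $\mu'$ does not start where $\mu$ ends;
- for each hyperedge $e$, the formula $\bigvee_{h\in e}\bigwedge\neg v_{i,\mu}$, where the inner conjunction ranges over the variables whose move has $h$ in its footprint.

This is a negative 3-level formula. Its satisfying assignments of weight $k$ are exactly the escapes, padded with idle moves. By Theorem 5.2, the problem is in W[3].

If every hyperedge has size at most $r$, distributivity turns the formula into an $r$-CNF with polynomial overhead. This gives membership in W[1]. Membership in NP follows by guessing an order.

### B.2 W[3]-Hardness

Let $\varphi=\bigwedge_j\bigvee_{u\in T_j}\bigwedge_{x\in V_u}\neg x$, and let $q\ge1$ be the required weight. We may assume that $\varphi$ has at least one conjunct and one variable. We call the indices $u$ *terms*.

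**Construction.** The facts are the terms, a fact $c_{i,x}$ for each $i\le q$ and each variable $x$, and the facts $r_1,\dots,r_q,f,d,d'$. The hyperedges are:

- all pairs within $\{r_1,\dots,r_q,f\}$, and all pairs $\{r_i,c_{i,x}\}$;
- $\{f,c_{i,x},c_{i',x}\}$ for $i\ne i'$, and $\{f\}\cup T_j$ for each $j$;
- $\{d,d'\}$, and $\{d',u,c_{i,x}\}$ whenever $x\in V_u$.

The priority consists of $r_i\succ f$ for all $i$, of $d\succ d'$, and of $u\succ c_{i,x}$ whenever $x\in V_u$. Every greedy run accepts $d$ and rejects $d'$. The last group of hyperedges serves only to make $u$ and $c_{i,x}$ neighbors.

Let $J_0$ consist of $d$, all terms and all $c_{i,x}$. Obtain $J_i$ from $J_0$ by replacing the facts $c_{i,x}$, for all $x$, with $r_i$. The set $J_0$ is produced by listing it first, and $J_i$ by listing $r_i$ first. By maximality, these are the only c-repairs without $f$. Take them as the list, so that $k=q+1$. We show that some run accepts $f$ if and only if $\varphi$ has a satisfying assignment of weight $q$.

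**The "if" direction.** Let $x_1,\dots,x_q$ be the true variables. List first the falsified terms, then the facts $c_{i,x_i}$, then the $r_i$, and then $f$. The first two groups are accepted and every $r_i$ is rejected. The $x_i$ are distinct and no $T_j$ is entirely falsified, so $f$ is accepted.

**The "only if" direction.** Suppose that $f$ is accepted. Every $r_i$ was rejected earlier, which requires a previously accepted $c_{i,x_i}$. The triples containing $f$ force the $x_i$ to be distinct. Set exactly these variables to true.

Every falsified term precedes some $c_{i,x_i}$, and hence precedes $f$. It is accepted, because all its hyperedges contain $f$ or $d'$. Since $f$ is accepted as well, every $T_j$ has a term that is not falsified. So $\varphi$ is satisfied.

### B.3 Hardness for Fixed Denial Constraints

Use a binary relation $M$ and a 4-ary relation $E$. The constraints forbid:

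1. two distinct $M$-facts;
2. $M(i,j)\wedge E(i,j,u,v)$;
3. $M(z,z)\wedge E(i,j,u,v)\wedge E(j,l,v',w)\wedge v\ne v'$.

**Construction.** Let $(G,q)$ be an input to Clique, where $q\ge2$ and $G$ has an edge. For all distinct $i,j\in\{1,\dots,q\}$, include $M(i,j)$, and include $E(i,j,u,v)$ for every ordered pair $(u,v)$ of adjacent vertices. Also include $M(0,0)$. The priority is $M(i,j)\succ M(0,0)$ for $i\ne j$.

Listing all $E$-facts first gives the c-repair that consists of them alone. In that run, $M(0,0)$ is blocked by $E(1,2,u,v)$ and $E(2,1,u,v)$. Listing $M(i,j)$ first gives the unique repair that contains it. These $k=q(q-1)+1$ sets are all the c-repairs without $M(0,0)$, and they form the list.

**Correctness.** Suppose that a run accepts $M(0,0)$. Each $M(i,j)$ was rejected earlier because of an accepted fact $E(i,j,u_{ij},v_{ij})$. Constraint 3 gives $v_{ij}=u_{jl}$ for all $i,l\ne j$. Call this common value $w_j$. Then $w_i$ and $w_j$ are adjacent for all $i\ne j$, so $G$ has a $q$-clique.

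Conversely, given a clique $w_1,\dots,w_q$, list the facts $E(i,j,w_i,w_j)$, then the facts $M(i,j)$, and then $M(0,0)$. The last fact is accepted.

The reduction takes polynomial time and $k$ depends only on $q$. It proves both NP-hardness and W[1]-hardness. ∎

### B.4 Proof of Corollary 5.5

(1) In both reductions, a c-repair outside the list exists exactly when there are more than $k$ c-repairs. This gives the "only if" statements.

For the converse, an FPT decision procedure for the formulas of Section B.1 also finds a satisfying assignment. Go over the variables, and add the conjunct $\neg v$ whenever a solution of weight $k$ survives. We can thus find escapes in FPT time and run the loop of Corollary 5.3.

(2) We use the time-out argument of [13]. Run the enumerator on the instance of Section B.3 for the time allowed for $k$ outputs. The graph has no $q$-clique exactly when the enumerator halts within that time with $k$ outputs. ∎

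## Appendix C: Proofs for Section 6

### C.1 Proof of Lemma 6.3(1)

We reduce from unsatisfiability, encoding a formula by paths with forbidden pairs as in [10].

**Construction.** Let $\psi$ be a CNF with $m\ge1$ clauses. Define a digraph whose nodes are the *junctions* $0,\dots,m$ and the *occurrences* $(j,\lambda)$, where $\lambda$ is a literal of clause $j$. The *forward arcs* are $j-1\to(j,\lambda)$ and $(j,\lambda)\to j$. There is a *backward arc* $(j,\lambda)\to(i,\bar\lambda)$ for every two complementary occurrences with $i<j$.

The instance over $\mathbf S^0$ has the following facts:

- a *loop* $R(x,x)$ for each node $x$;
- a fact $R(x,y)$ for each arc $x\to y$;
- an *exit* $R(x,0)$ for each node $x\notin\{0,m\}$;
- the *spares* $R(*_h,0)$ for $h=1,\dots,k-1$, where the $*_h$ are new constants.

Each loop dominates all other facts with the same first value. Each exit dominates every spare. A backward arc $o\to o'$ dominates the forward arc that leaves $o$ and the forward arc that enters $o'$.

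Every priority path has at most two steps. A two-step path goes from a loop $R(x,x)$ with $x\neq0$ to a spare, or from a loop $R(o,o)$ to one of the two forward arcs just described. Its ends conflict only if it ends in the arc leaving $o$, which the loop dominates. So $\succ$ is acyclic and transitive.

Let $J_0$ be the set of loops. Obtain $J_h$ from it by replacing $R(0,0)$ with the spare $R(*_h,0)$. These $k$ sets are maximal, since every node occurs in them as a second value. They are g-repairs, because loops are undominated and every exit conflicts with a loop of $J_h$. We show that another g-repair exists if and only if $\psi$ is satisfiable.

**The "if" direction.** Take a forward path from $0$ to $m$ through occurrences that are true under a satisfying assignment. Let $K$ consist of one spare, the arcs of the path, and the loops of the nodes off the path. Then $K$ is consistent and maximal, and it differs from all the sets above.

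Suppose that $K'$ improves $K$. It retains the loops of $K$. A backward arc that dominates an arc of the path has its other end off the path, and so conflicts with a retained loop. Hence an arc of the path can be dropped only by adding the loop at its tail. This forces dropping the preceding arc, and eventually adding $R(0,0)$. Then the spare is dropped, yet no exit can be added to dominate it.

So all arcs of the path are retained. Every exit now conflicts with a retained fact, so the spare is retained too. Thus $K\subsetneq K'$, contradicting maximality.

**The "only if" direction.** Let $K$ be another g-repair. By Lemma 4.3(1), $K\not\subseteq\mathrm{cov}(J_0)$, so $K$ contains a spare $R(*_h,0)$. Likewise $K\not\subseteq\mathrm{cov}(J_h)$, so $K$ contains an arc that leaves $0$.

Suppose that $K$ contains an arc entering a node $x\ne m$. Then $K$ has a fact with first value $x$, since otherwise replacing the spare with $R(x,0)$ would improve $K$. By consistency, that fact is neither the loop nor the exit, so it is an arc. No arc enters $0$, and the second values in $K$ are distinct. Hence $K$ contains a simple path from $0$ to $m$.

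This path uses no backward arc, because a backward arc from $(j,\lambda)$ would force a second visit to junction $j-1$. So the path selects one occurrence per clause. If two selected occurrences were complementary, the backward arc between them would dominate both of its neighbors in $K$, giving an improvement. Hence $\psi$ is satisfiable. ∎

### C.2 A Formula Gadget

The next three reductions share a gadget taken from the $\Pi_2^p$-hardness proof in [11]. Let $\psi(\mathbf x,\mathbf y)$ be a CNF with at least one clause. The gadget has three sets of facts:

- $L$ has a fact for each literal over $\mathbf x$;
- $L'$ has a fact for each literal over $\mathbf x$ and $\mathbf y$;
- $Q$ has a fact for each clause.

Complementary literals conflict within $L$ and within $L'$. A literal of $L'$ dominates its copy in $L$, if there is one, and the clauses that contain it. For an assignment $\alpha$ to $\mathbf x$, let $L_\alpha\subseteq L$ be its set of true literals. The following is immediate.

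(†) Some consistent subset of $L'$ dominates all of $L_\alpha\cup Q$ if and only if $\psi(\alpha,\mathbf y)$ is satisfiable.

All three schemas contain $\emptyset\to A$. Facts with the same $A$-value form a *part*, and each repair lies within one part. A part that consists of one fact with no priorities adds exactly one g-repair. So it suffices to treat the least $k$ in each statement.

### C.3 Proof of Lemma 6.3(2)

Let $\mathbf x$ be empty. Over $\mathbf T^2$, use the parts
$$P_0=\{s_1,t_1,s_2,t_2\}\cup Q,\qquad P_1=\{h_1,h_2\}\cup L'.$$
The conflicts within parts are $\{s_1,t_1\}$, $\{s_2,t_2\}$ and the complementary literals. These pairs are disjoint, so $B\to C$ realizes them.

In addition to the gadget priorities, let $s_1$ dominate all of $L'$, and put $s_1\succ h_2\succ t_2$ and $s_2\succ h_1\succ t_1$. The pairs in $\succ^+$ but not in $\succ$ are $(s_1,t_2)$, $(s_2,t_1)$, and pairs from $s_1$ to $Q$. None is a conflict, so $\succ$ is transitive.

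Every repair in $P_1$ is improved by $\{s_1,s_2\}$. No priorities hold within $P_0$, and $s_1$ and $s_2$ are undominated. So the three repairs that contain $s_1$ or $s_2$ are g-repairs. By (†), the remaining repair $\{t_1,t_2\}\cup Q$ has an improvement exactly when $\psi$ is satisfiable. Hence there are at most three g-repairs if and only if $\psi$ is satisfiable. ∎

### C.4 Proof of Lemma 6.3(3)

Over $\mathbf T^3$, use the parts
$$P_0=\{s_1,s_2,t\}\cup L\cup Q,\qquad P_1=\{h\}\cup L',\qquad P_2=\{b\}.$$
Within parts, $s_1$ conflicts with all of $L\cup Q$, the fact $s_2$ conflicts with $t$, and complementary literals conflict. To realize this, give $\{s_1\}\cup L\cup Q$ one $B$-value, with $C=0$ on $s_1$ and $C=1$ on the rest. Realize the pairs within $L$ by $BD\to E$, and the remaining pairs by $B\to C$ on other $B$-values.

In addition to the gadget priorities, let $s_2$ dominate $L'$, let $b$ dominate $\{s_2\}\cup L'\cup L\cup Q$, and put $s_1\succ h\succ t$. The pairs in $\succ^+$ but not in $\succ$ are $(s_1,t)$ and pairs from $s_2$ to $L\cup Q$. None is a conflict, so $\succ$ is transitive.

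No priorities hold within $P_0$, and $s_1$ and $b$ are undominated. So $\{s_1,s_2\}$, $\{s_1,t\}$ and $\{b\}$ are g-repairs. The repairs in $P_1$ are improved by $\{s_1,s_2\}$, and the repairs $\{s_2\}\cup L_\alpha\cup Q$ by $\{b\}$.

The remaining repairs are $\{t\}\cup L_\alpha\cup Q$. As $b$ does not dominate $t$, they can be improved only from $P_1$. By (†), there are at most three g-repairs if and only if $\forall\mathbf x\exists\mathbf y\,\psi$ is true. ∎

### C.5 Proof of Theorem 6.5

Use the parts
$$P_0=\{a,g,w\}\cup L\cup Q,\qquad P_1=\{h\}\cup L',\qquad P_2=\{b\}.$$
Using $B\to C$, make both $a$ and $g$ conflict with all of $L\cup Q$. Using $D\to E$, make $a$ conflict with $w$, and make complementary literals conflict. All other values are fresh, so there are no further conflicts within parts.

In addition to the gadget priorities, let $a$ dominate $L'\cup L\cup Q$, let $b$ dominate $g$, $h$ and $w$, and put $g\succ h\succ w$. The only pair in $\succ^+$ but not in $\succ$ is $(g,w)$, which is not a conflict. So $\succ$ is transitive.

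Every order starts with $a$ or $b$. Hence the c-repairs are exactly $\{a,g\}$ and $\{b\}$. The repair $\{g,w\}$ is improved by $\{b\}$, and the repairs in $P_1$ are improved by $\{a,g\}$.

The remaining repairs are $K_\alpha=\{w\}\cup L_\alpha\cup Q$. An improvement within $P_0$ would have to add $a$, the only fact with priorities inside $P_0$. It would then drop $w$, which no fact of $P_0$ dominates. The set $\{b\}$ is not an improvement either, since $b$ does not dominate $Q$. By (†), $K_\alpha$ is a g-repair exactly when $\psi(\alpha,\mathbf y)$ is unsatisfiable.

So there are at most two g-repairs if and only if $\forall\mathbf x\exists\mathbf y\,\psi$ is true. Taking $\psi=y\wedge\neg y$ and $n$ variables in $\mathbf x$ gives $2^n+2$ g-repairs on $O(n)$ facts. ∎

### C.6 Proof of Lemma 6.4

Write the FDs of a relation as $X_1\to Y_1$ and $X_2\to Y_2$, with $X_1\subseteq X_2$. Facts with different $X_1$-values do not conflict. We guess an upper bound for each $X_1$-value of each relation, with product at most $k$. So it suffices to certify a bound for an instance of $n$ facts that agree on $X_1$.

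Split this instance into *parts* by $Y_1$, each part into *blocks* by $X_2$, and each block into *subblocks* by $Y_2$. A repair selects one part, and one subblock from each of its blocks. Call the repair a *candidate* if no selected subblock is improved by another subblock of its block. The candidates are exactly the repairs with no improvement inside their own part. The number of candidates in a part is computable in polynomial time.

Let ${\downarrow}J$ consist of $J$ and all facts that have an ancestor in $J$.

**The certificate.** It consists of a list $\mathcal J$ of at most $k$ repairs and a collection of improvements, subject to three conditions.

1. Every consistent set lies in ${\downarrow}J$ for some $J\in\mathcal J$.
2. Each part that contains a member of $\mathcal J$ has at most $kn^k$ candidates.
3. An improvement is supplied for all but at most $k$ of the candidates in these parts.

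It is enough to test Condition 1 on sets of at most $k$ facts. So the certificate can be checked in polynomial time.

**Soundness.** Let $K$ be a g-repair, with $K\subseteq{\downarrow}J$ for some $J\in\mathcal J$. If $J$ were in a different part, then by transitivity it would improve $K$. So $K$ is a candidate in one of the listed parts, and Condition 3 gives the bound.

**Completeness.** Suppose that there are at most $k$ g-repairs. Write $J<J'$ if every fact of $J$ has an ancestor in $J'$. This is a strict partial order on nonempty sets. Let $\mathcal J$ consist of the g-repairs that are maximal among the g-repairs in this order. Condition 1 follows from Lemma 4.2, since $J<J'$ implies ${\downarrow}J\subseteq{\downarrow}J'$.

Fix $J\in\mathcal J$. For each $J'\in\mathcal J$, including $J$ itself, mark a fact of $J$ that has no ancestor in $J'$. The marked facts lie in at most $k$ blocks. Let $K$ be a candidate in the part of $J$ that agrees with $J$ on these blocks.

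Suppose that a set $K'$ from another part improves $K$. Then $K'\subseteq{\downarrow}J'$ for some $J'\in\mathcal J$, so every fact of $K$ has an ancestor in $J'$. This contradicts the marking. Hence every such $K$ is a g-repair, and the unmarked blocks allow at most $k$ combinations.

The marked blocks allow at most $n^k$ combinations, which gives Condition 2. Condition 3 can be met because there are at most $k$ g-repairs. ∎
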